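\documentclass[a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Psel}{P_{\mathrm{sel}}}
\newcommand{\Plow}{P_{\mathrm{low}}}
\newcommand{\Hav}{\mathrm{H}_{\mathrm{av}}}

\title{Selective Randomization Inference for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selective randomization test of Freidling, Zhao and Gao controls the type-I error given the interim decisions of an adaptive experiment. Its null hypothesis must specify every individual effect in the selected group. We extend the guarantee to hypotheses about average effects. Suppose that outcomes are binary, the arms have equal size, and selection requires the cumulative results to exceed thresholds. Then their one-sided p-value for the number of treated responders is selectively valid at every level $\alpha\le 1/2$ whenever no stage has a positive average effect. This holds at every sample size, for any number of stages, and however rare the selection is. For other selection rules the error can approach one, and we give a modified p-value that is valid for every rule based on the stagewise two-by-two tables. For threshold rules and $\alpha\le1/4$, the test with randomized ties is valid and uniformly most powerful against a common odds ratio. For real-valued outcomes we rule out an exact analogue and prove an asymptotic one, under a sharp condition on the stagewise effects. The main tool is a comparison theorem for random walks conditioned to stay above a barrier.
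\end{abstract}

\noindent\emph{Keywords:} enrichment design, randomization test, selective inference, total positivity, weak null hypothesis

\section{Introduction}

In 1935, Jerzy Neyman read a paper on agricultural experiments to the Royal Statistical Society, and the discussion turned into a lasting quarrel with Ronald Fisher (Neyman 1935). One point of dispute was the meaning of ``no effect''. For Fisher, it meant that the treatment changes the yield of no plot. For Neyman, it meant that gains and losses cancel on average. Fisher's hypothesis reveals all missing outcomes and thus leads to an exact test. Neyman's is usually closer to the practical question, because a therapy that harms as many patients as it helps is not a success.

Freidling, Zhao and Gao (2024) carried Fisher's test over to experiments in which the design and the hypothesis are chosen from interim data. They mention average effects and the choice of the most powerful statistic as directions for further work. In this article, we show that for common adaptive designs their test also answers Neyman's question, and that it does so in finite samples.

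\subsection{Overview of the Main Result}

\begin{example}\label{ex:run}
An enrichment trial with a binary response recruits from a high-risk and a low-risk group. In every stage, half of the new patients in each group are treated. At each interim analysis, the high-risk group is retained only if its pooled risk difference is large enough, either in absolute terms or compared with the low-risk group. It passes all of these checks, and we wish to test whether its members benefit from the therapy.
\end{example}

Let $W$ collect the recruited units with their covariates and potential outcomes. Let $S$ denote the interim decisions and $G$ the part of the assignment that is held fixed. Write $C_K$ for the number of treated responders in the selected group after the last stage. The selective randomization test keeps the observed outcomes, redraws the treatments, and retains the draws that lead to the same decisions:
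\[
\Psel=\QQ(C_K^*\ge C_K\mid S^*=S,\ G^*=G).
\]
Here stars mark redrawn quantities and $\QQ$ is their distribution given the data. Propositions 1 and 2 of Freidling et al.\ (2024) show that
\begin{equation}\label{eq:goal}
\PP(\Psel\le\alpha\mid W,S,G)\le\alpha
\end{equation}
if the treatment affects nobody in the selected group.

Now suppose only that, in each stage, the treatment helps no more of these patients than it harms. Any number of the imputed outcomes may then be wrong. Consequently, the test misjudges which assignments would have been selected, and it conditions on the wrong set. Theorem~\ref{thm:main} states that \eqref{eq:goal} nevertheless holds in Example~\ref{ex:run} for all $\alpha\le1/2$.

The form of the selection rule matters. If the rule also bounds the interim results from above, the left-hand side of \eqref{eq:goal} can tend to one. The same theorem provides a remedy, which is to keep only the lower bounds when computing the p-value.

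\subsection{Related Work}

Conditioning on a selection event is the basis of the theory of Fithian, Sun and Taylor (2014). Its randomization version has been extended to continuous biomarkers by Gao (2025) and to pretests for interference by Yanagi (2026), both for partially sharp hypotheses. Conditional inference on mean effects is available in parametric and super-population models (Sill and Sampson 2009; Chen and Andrews 2023; Li et al.\ 2026). Li and Zhao (2026) develop design-based theory for adaptive assignment probabilities.

In experiments without selection, suitable randomization tests are asymptotically valid for average effects (Ding 2017; Wu and Ding 2021), and exactly valid when no individual effect is positive (Caughey et al.\ 2023). The closest result to ours is due to Sudijono, Dobriban and Tchetgen Tchetgen (2026). For binary outcomes, they prove that Fisher's test is valid in finite samples under a zero average effect in balanced completely randomized, matched-pair and balanced Bernoulli experiments. They also show that doubling the one-sided p-value suffices for unbalanced designs. We claim no novelty for experiments without selection.

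Validity without selection does not imply validity given selection. A selective error rate is a ratio, and heterogeneous effects change both its numerator and its denominator. Sood (2024) shows that a p-value can be adjusted for every selection rule essentially only if its null density is non-decreasing. Under Neyman's hypothesis this condition fails, as the p-value may concentrate near $1/2$. Our main technical contribution, Proposition~\ref{prop:walk}, handles this situation for arbitrarily many rounds of selection. It draws on total positivity (Karlin 1968) and on the idea of comparing symmetric laws by their peakedness (Birnbaum 1948).

\subsection{Organization of the Article}

Section~\ref{sec:setup} describes the experiments. Section~\ref{sec:inf} contains the results on validity, power and confidence sets. Section~\ref{sec:ex} shows by examples why their restrictions are needed, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Supplementary Material.

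\section{Adaptive Multi-stage Experiments}\label{sec:setup}

\subsection{Experimental Set-up and Notation}

We adopt the framework of Freidling et al.\ (2024). In stage $k\in[K]=\{1,\dots,K\}$, a new set $R_k$ of units is recruited and given treatments $Z_k$. Unit $i$ has covariates $X_i$, potential outcomes $Y_i(\cdot)$ and observed outcome $Y_i=Y_i(Z_{k,i})$. After the stage, a selection statistic $S_k$ is computed from the data observed so far. It guides the next stage or, for $k=K$, determines the hypothesis. A subscript $[k]$ refers to the first $k$ stages. We put $R=R_{[K]}$, $S=(S_1,\dots,S_K)$ and $W=(R,X_R,Y_R(\cdot))$.

The selected hypothesis compares two treatments, labelled $1$ and $0$. Let $I_k\subseteq R_k$ be the units of the selected group that receive one of them in stage $k$, and let $I=\bigcup_kI_k$. Stages with empty $I_k$ are omitted from the numbering. The arm sizes in $I_k$ are $n_{k1}$ and $n_{k0}$, and we write $n_k=n_{k1}+n_{k0}$ and $n=|I|$. We test
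\[
\Hav:\qquad \tau_k:=\frac1{n_k}\sum_{i\in I_k}\{Y_i(1)-Y_i(0)\}\le0\quad\text{for all }k\in[K].
\]
As with combination tests for adaptive trials (Bauer and K\"ohne 1994), this is an intersection of stagewise hypotheses. It contains the partially sharp hypothesis that $Y_i(1)=Y_i(0)$ for all $i\in I$.

The statistic $G$ records the sets $I_k$, their arm sizes and the treatments outside $I$. Let $\mathcal Z_g=\{z:G(z)=g\}$, and let $\UU$ be the uniform distribution on this set. Under $\UU$, the sets $I_k$ are completely randomized and independent.

\subsection{Assumptions}

Let $q(z)$ be the product over the stages of the probability of $z_k$, given the data observed before that assignment. Throughout, we make the assumptions of Freidling et al.\ (2024): for all $k$,
\begin{gather}
q\text{ is known},\tag{A1}\\
Z_k\indep Y_{R_{[k]}}(\cdot)\mid R_{[k]},X_{R_{[k]}},Y_{R_{[k-1]}},Z_{[k-1]},\tag{A2}\\
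R_k,X_{R_k},Y_{R_k}(\cdot)\indep Z_{[k-1]}\mid R_{[k-1]},X_{R_{[k-1]}},Y_{R_{[k-1]}}(\cdot),S_{k-1}.\tag{A3}
\end{gather}
The first part of their Proposition 2 states that, whether or not any null hypothesis holds,
\begin{equation}\label{eq:fzg}
\PP(Z=z\mid W,S=s,G=g)\propto\one\{S(z)=s,\ G(z)=g\}\,q(z),
\end{equation}
where $S(z)$ and $q(z)$ are evaluated at the outcomes $Y_R(z)$. We add the following condition:
\begin{equation}
\text{for all potential outcomes, $q$ is constant on }\{z\in\mathcal Z_g:S(z)=s\}.\tag{B1}
\end{equation}
It holds for complete or Bernoulli randomization whose allocation depends on the past only through the selection statistics. By \eqref{eq:fzg} and (B1), the law of $Z$ given $(W,S,G)$ is $\UU$ conditioned on $S(Z)=s$.

The finite-sample results also assume that
\begin{equation}
\text{the outcomes are binary and }n_{k1}=n_{k0}\text{ for all }k.\tag{B2}
\end{equation}
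The two-by-two table of stage $k$ is then determined by
\[
m_k=\sum_{i\in I_k}Y_i\qquad\text{and}\qquad D_k=\sum_{i\in I_k}Z_{k,i}Y_i .
\]
Put $C_k=D_1+\dots+D_k$, $C=(C_k)_{k\in[K]}$ and $m=(m_k)_{k\in[K]}$. We assume that the selection uses the treatments and outcomes in $I$ only through these tables. That is, for all assignments in $\mathcal Z_g$ and all outcomes in $I$,
\begin{equation}
S=s\iff C\in\mathcal A(m)\tag{B3}
\end{equation}
for some sets $\mathcal A(m)\subseteq\ZZ^K$. These sets are arbitrary, and may depend on $s$, $g$, $R$, $X_R$ and the observed outcomes outside $I$. A \emph{threshold rule} is the special case
\begin{equation}
\mathcal A(m)=\{x\in\ZZ^K:x_k\ge c_k(m)\text{ for all }k\},\qquad c_k(m)\in\ZZ\cup\{\pm\infty\}.\tag{B3*}
\end{equation}
For fixed $m$, the pooled risk difference, relative risk and score statistic after stage $k$ all increase with $C_k$. Hence (B3*) covers Example~\ref{ex:run}, futility monitoring, and keeping the arm with the best cumulative response rate. Since $c_K$ may be finite, no hold-out units are required.

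\section{Selective Randomization Inference}\label{sec:inf}

\subsection{Selective Randomization Distribution}

Before conditioning on the selection, the redrawn counts $D_k^*$ are independent with the hypergeometric laws
\[
p_k(x)\propto\binom{m_k}{x}\binom{n_k-m_k}{n_{k1}-x}.
\]
We first describe how the true laws differ from these. In what follows, a \emph{law} is a finitely supported probability mass function on $\ZZ$. It is \emph{log-concave} if its support is an interval and $p(x)^2\ge p(x-1)p(x+1)$. It is \emph{real-rooted} if $\sum_xp(x)y^x$ has only real zeros. For non-negative functions, the likelihood ratio order $f\preceq f'$ means that $f(y)f'(x)\le f(x)f'(y)$ for all $x<y$.

\begin{definition}\label{def:ord}
Three laws $(\tilde p,p',p)$ form an \emph{ordered triple} if
\begin{enumerate}
\item[(i)] $p'$ and $p$ are real-rooted and symmetric about the same point $m/2$;
\item[(ii)] $p'=\ell p$, where $\ell(x)\ge0$ is a non-increasing function of $|x-m/2|$;
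\item[(iii)] $\tilde p$ is log-concave and $\tilde p\preceq p'$.
\end{enumerate}
\end{definition}

Thus $\tilde p$ arises from $p$ by first concentrating it around its centre and then tilting it downwards.

\begin{proposition}\label{prop:stage}
Suppose that \textup{(B2)} holds and $\tau_k\le0$. There is a function $\mathcal E_k$ of the treatments and potential outcomes in $I_k$ with the following properties. It determines $m_k$, and under $\UU$ the law $\tilde p_k$ of $D_k$ given $\mathcal E_k$ belongs to an ordered triple $(\tilde p_k,p_k',p_k)$.
\end{proposition}

This is a conditional form of the one-stage phenomenon of Sudijono et al.\ (2026). As we need more than a bound on the rejection probability, we prove it in Section~\ref{s:stage}. The next result deals with the selection. Inequalities between vectors are read coordinatewise, and boundaries may be infinite.

\begin{proposition}\label{prop:walk}
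Let $(\tilde p_k,p_k',p_k)$, $k\in[K]$, be ordered triples. Let $\tilde C$ and $C^*$ be random walks whose independent increments have the laws $\tilde p_k$ and $p_k$, respectively, and suppose that $\PP(c\le\tilde C\le d)>0$. Let
\[
\phi=\gamma\one_{[t,\infty)}+(1-\gamma)\one_{[t+1,\infty)},\qquad t\in\ZZ,\quad\gamma\in[0,1].
\]
Assume either that $\gamma=1$ and $\alpha\le1/2$, or that $\alpha\le1/4$. Then
\[
\EE\{\phi(C_K^*)\mid C^*\ge c\}\le\alpha\quad\Longrightarrow\quad\EE\{\phi(\tilde C_K)\mid c\le\tilde C\le d\}\le\alpha .
\]
\end{proposition}

\begin{proof}[Proof Sketch]
In general $\tilde p_k$ is not stochastically smaller than $p_k$, so a monotone coupling is not available. We replace one increment at a time. A backward induction on sign changes shows that the barriers from this increment onwards can be disregarded. A forward induction shows that the earlier barriers skew the rest of the walk to the right. For a right-skewed law, concentrating an added symmetric variable cannot increase an upper tail probability that is at most $1/2$. The complete proof is in Section~\ref{s:walk}.
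\end{proof}

\subsection{Hypothesis Testing}

\begin{definition}\label{def:p}
Under (B3), fix for each $m$ a partition of $\mathcal A(m)$ into boxes $\{x:c\le x\le d\}$. Let $c$ be the lower corner of the box that contains the observed $C$. The \emph{lower-boundary p-value} is
\[
\Plow=\QQ(C_K^*\ge C_K\mid C^*\ge c),
\]
where $C^*$ has independent increments with laws $p_k$. Its \emph{randomized version} multiplies the probability of the tie $C_K^*=C_K$ by an independent uniform variable on $[0,1]$.
\end{definition}

Such a partition always exists. If $\mathcal A(m)$ is a product of $K$ sets, we split each factor into its maximal intervals. For a threshold rule we use a single box. In that case $\Plow$ equals the p-value $\Psel$ of Freidling et al.\ (2024), with $T=-C_K$ in their sign convention.

\begin{theorem}\label{thm:main}
Assume \textup{(B1)--(B3)} and let $0<\alpha\le1/2$. Whenever $\Hav$ holds,
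\[
\PP(\Plow\le\alpha\mid W,S,G)\le\alpha .
\]
For $\alpha\le1/4$, the same is true of the randomized version. In particular, under \textup{(B3*)} the unmodified p-value $\Psel$ controls the selective type-I error for $\Hav$.
\end{theorem}

\begin{proof}
Condition further on $\mathcal E_1,\dots,\mathcal E_K$ and on the box $\{c\le x\le d\}$ that contains $C$. This fixes $m$ and $c$. The stages are independent under $\UU$, and the box lies in $\mathcal A(m)$. By Proposition~\ref{prop:stage}, $C$ is therefore distributed as a walk $\tilde C$ with increment laws $\tilde p_k$, conditioned on $c\le\tilde C\le d$.

The test rejects if and only if $C_K\ge t$, where $t$ is the least integer with $\QQ(C_K^*\ge t\mid C^*\ge c)\le\alpha$. The randomized test rejects with probability $\phi(C_K)$, where $\phi$ has the form in Proposition~\ref{prop:walk} and $\EE\{\phi(C_K^*)\mid C^*\ge c\}=\alpha$. In both cases that proposition bounds the conditional rejection probability by $\alpha$. Averaging over the additional conditioning proves the claim.
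\end{proof}

The variables $\mathcal E_k$ are not observed; they enter only the proof. If the treatment helps nobody, several restrictions can be lifted. This gives a selective counterpart, for binary outcomes, to the result of Caughey et al.\ (2023).

\begin{proposition}\label{prop:bounded}
Assume \textup{(B1)} and \textup{(B3)}, with binary outcomes and arbitrary arm sizes, and suppose that each $\mathcal A(m)$ is a box. If $Y_i(1)\le Y_i(0)$ for all $i\in I$, then \eqref{eq:goal} holds for every $\alpha\in[0,1]$.
\end{proposition}

\begin{proof}
Condition on the treatments of the harmed units, which fixes $m$. Suppose that $e_+$ of those in $I_k$ are controls and $e_-$ are treated. Under $\UU$, the law of $D_k$ is then hypergeometric and proportional to $p_k(x)(m_k-x)_{e_+}(n_{k1}-x)_{e_-}$, where $(x)_j$ denotes the falling factorial. So it is log-concave and satisfies $\tilde p_k\preceq p_k$.

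If $\tilde f\preceq f$ are log-concave, then $\tilde f*\tilde p_k\preceq f*\tilde p_k\preceq f*p_k$ by the facts in Section~\ref{s:tp}. Restriction to a common interval preserves both this order and log-concavity. By induction, $C_K$ given $C\in\mathcal A(m)$ is stochastically smaller than $C_K^*$ given $C^*\in\mathcal A(m)$.
\end{proof}

\subsection{Computability and Power}

No Monte Carlo step is needed. Start from the point mass $f_0$ at zero and set $f_k=\one_{[c_k,\infty)}\cdot(f_{k-1}*p_k)$, as in the usual group sequential recursion. Then $\Plow=\sum_{x\ge C_K}f_K(x)/\sum_xf_K(x)$. This takes $O(n^2)$ arithmetic operations, regardless of the probability of selection.

We call a distribution a \emph{common odds ratio alternative} if, for some $\theta>0$, the law of $Z$ given $(R,X_R,Y_R,S,G)$ is proportional to $\one\{C\in\mathcal A(m)\}e^{\theta C_K}$ on $\mathcal Z_g$. For example, let the units be independent given the covariates, with log odds $\eta_k+\theta l$ of a response to treatment $l$ in $I_k$. Let recruitment use only covariates, earlier recruitment, selection statistics and external randomness. Then $e^{\theta C_K}$ is the only factor of the likelihood that varies over the selected assignments.

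\begin{theorem}\label{thm:ump}
Assume \textup{(B1)}, \textup{(B2)} and \textup{(B3*)}, and let $0<\alpha\le1/4$. Among all tests of $\Hav$ with level $\alpha$ given $(W,S,G)$, the randomized version of $\Psel$ is uniformly most powerful against common odds ratio alternatives. It remains so if its competitors need only be valid under the partially sharp hypothesis.
\end{theorem}

\begin{proof}
The test is valid by Theorem~\ref{thm:main}. Fix $(R,X_R,Y_R,S,G)$, and apply the level constraint of a competitor to the potential outcomes $Y_i(1)=Y_i(0)=Y_i$. It follows that the competitor has size at most $\alpha$ under the uniform law on the selected assignments. The likelihood ratio of the alternative to this law is proportional to $e^{\theta C_K}$. By the Neyman--Pearson lemma, the randomized test has the largest conditional power for every $\theta>0$. Now average.
\end{proof}

\begin{remark}
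The optimality argument is that of Lehmann and Stein (1949). The new point is that the optimal test of the sharp hypothesis is valid for $\Hav$, so allowing for heterogeneous effects costs no power against these alternatives. Neither data splitting nor selection-dependent weights for the stages can do better.
\end{remark}

\subsection{Real-valued Outcomes and Confidence Sets}\label{sec:real}

We now drop (B2) and (B3). Let $\hat\tau_k$ be the difference in means in $I_k$. Let $\hat s_k^2=s_{k1}^2/n_{k1}+s_{k0}^2/n_{k0}$, where $s_{kl}^2$ is the sample variance in arm $l$. We consider two choices for the increments of $C$ and for the boundaries $c_k,d_k$.
\begin{enumerate}
\item[(a)] \emph{Pooled differences.} Here $D_k=n_k\hat\tau_k$ and $n_{k1}/n_k\to1/2$. Each boundary has the form $a+b(\sum_{j\le k}n_j^2\hat s_j^2)^{1/2}$, with constants $a\in[-\infty,\infty]$ and $b=O(1)$.
\item[(b)] \emph{Combined $t$-statistics.} Here $D_k=w_k\hat\tau_k/\hat s_k$ for fixed weights $w_k>0$, with $D_k=0$ if $\hat s_k=0$. The boundaries are constants, and the arms may have unequal sizes.
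\end{enumerate}
The constants may depend on $n$ and on the data outside $I$. Fix $K$, and consider a sequence of experiments and of values of $(W,S,G)$ with $n\to\infty$. We assume the following.
\begin{enumerate}
\item[(C1)] The moments $n^{-1}\sum_{i\in I}Y_i(l)^4$ are bounded, and $n_{kl}/n$ and $n\operatorname{Var}_\UU(\hat\tau_k)$ are bounded away from zero.
\item[(C2)] On $\mathcal Z_g$, the selection event is $\{c\le C\le d\}$. Its probability under $\UU$ is bounded away from zero.
\end{enumerate}
Impute the missing outcomes as if every effect in $I$ were equal to $\tau$, draw $Z^*$ from $\UU$, and recompute the statistics and boundaries. Define $\Plow(\tau)=\QQ(C_K^*\ge C_K\mid C^*\ge c^*)$. In the absence of upper boundaries, this is the p-value $\Psel(\tau)$ of Freidling et al.\ (2024). Finally, let
\[
\bar\tau_k=\frac{\sum_{j\ge k}n_j\tau_j}{\sum_{j\ge k}n_j}
\]
be the average effect among the selected units recruited from stage $k$ onwards.

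\begin{theorem}\label{thm:asy}
Assume \textup{(B1)}, \textup{(C1)} and \textup{(C2)}, and let $0<\alpha<1/2$. In case \textup{(a)}, let $\tau=O(1)$, and suppose that, for all $k$, $\bar\tau_k\le\tau$ and $\sqrt n(\tau_k-\tau)$ is bounded above. In case \textup{(b)}, let $\tau=0$ and suppose that $\Hav$ holds. Then
\[
\limsup_{n\to\infty}\PP\{\Plow(\tau)\le\alpha\mid W,S,G\}\le\alpha .
\]
\end{theorem}

The proof is in Section~\ref{s:asy}. In case (a), it follows that the confidence set $\{\tau:\Plow(\tau)>\alpha\}$ keeps a meaning when the effect is not homogeneous. It covers $\max_k\tau_k$ with asymptotic selective probability at least $1-\alpha$. The same holds for $\max_k\bar\tau_k$ if the stagewise averages differ by $O(n^{-1/2})$.

\section{Counterexamples}\label{sec:ex}

\begin{example}[Upper boundaries and large levels]
Take one stage with equal arms, $N$ helped units and $N$ harmed units. The two arms always have the same number of responders, so $C_1=m_1/2$. Moreover $m_1/N\to1$ in probability, and hence $\pi:=p_1(m_1/2)\to0$. Without selection, $\Psel=(1+\pi)/2\to1/2$. Thus Theorem~\ref{thm:main} fails for every $\alpha\in(1/2,1)$.

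Now select when $C_1\le m_1/2$, which always happens. Then $\Psel=2\pi/(1+\pi)\to0$, so the selective error of the unmodified test tends to one. In contrast, $\Plow=(1+\pi)/2$.
\end{example}

\begin{example}[Unequal arms]
Take $2r$ helped and $2r$ harmed units, and treat $r$ of them. Then $m_1=r+2C_1$. Select when $m_1\ge3r$, which is a rule of the form (B3*). Given the selection, $C_1=r$ and
\[
\Psel=\binom{3r}{r}\Big/\binom{4r}{r}\le(3/4)^r.
\]
So no constant multiple of $\Psel$ is selectively valid, although a factor of two suffices without selection (Sudijono et al.\ 2026).
\end{example}

\begin{example}[Unbounded outcomes]
Take two stages with real-valued outcomes, and select when $\hat\tau_1\ge c$. Fix any first-stage data that pass. Complete them by setting $Y_i(1)=-L$ for the controls and $Y_i(0)=L$ for the treated units. For large $L$, every first-stage effect is negative and no other assignment with these arm sizes passes. Conditioning on the selection then fixes the whole first stage. Hence any test that is selectively valid for $\Hav$ in finite samples must have level $\alpha$ given the first-stage data, just as data splitting does.
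\end{example}

\begin{example}[The condition on $\bar\tau_k$]\label{ex:tail}
In case (a), let the effects be constant within each stage, with $n_j(\tau_j-\tau)/\sqrt n\to\mu_j\in\mathbb R$. By the limits in Section~\ref{s:asy}, the centred and scaled increments are asymptotically $N(\mu_j,\sigma_j^2)$, and their redrawn versions are $N(0,\sigma_j^2)$. Suppose that $\mu=\sum_{j\ge k}\mu_j>0$ for some $k$, and put $\sigma^2=\sum_{j\ge k}\sigma_j^2$.

If $k=1$, the test without selection has limiting rejection probability $\Phi\{\Phi^{-1}(\alpha)+\mu/\sigma\}>\alpha$. If $k>1$, place one lower boundary at stage $k-1$. As its height grows, the overshoot of both Gaussian walks tends to zero given the selection, so the rejection probability approaches the same value. It thus exceeds $\alpha$ at some finite height. Therefore none of the $K$ inequalities $\bar\tau_k\le\tau$ can be omitted from Theorem~\ref{thm:asy}.
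\end{example}

\section{Discussion and Outlook}\label{sec:disc}

Under the sharp hypothesis, a selective randomization test can establish only that the treatment affects somebody. In the setting of Theorem~\ref{thm:main}, a rejection supports the stronger conclusion that the treatment helps more patients than it harms in at least one stage. For threshold rules, this requires no change to the test and no approximation.

Our results cover a larger null hypothesis than those of Freidling et al.\ (2024), but fewer designs and test statistics. Section~\ref{sec:ex} shows that some such restriction is unavoidable. Three questions remain open. First, we do not claim that $\Plow$ is optimal in the presence of upper boundaries. Second, Example~\ref{ex:tail} shows that testing the overall average $\bar\tau_1$ alone needs a different procedure. Third, (B1) excludes assignment probabilities that react to earlier outcomes in ways not recorded by $S$. Such probabilities reweight the paths of the random walk, and our comparison does not cover them.

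\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Total Positivity}\label{s:tp}

Write $\bar f(x)=\sum_{y\ge x}f(y)$ and $\nabla h(x)=h(x)-h(x-1)$. A sequence $h$ is \emph{single-crossing} if there are no $x<y$ with $h(x)>0>h(y)$. A non-negative matrix is \emph{TP$_2$} if all its $2\times2$ minors are non-negative. We use the following standard facts (Karlin 1968).
\begin{enumerate}
\item[(F1)] Real-rooted laws are log-concave. Log-concavity is preserved by convolution, reflection and restriction to an interval. If $f$ is log-concave, then $f\preceq f(\cdot-j)$ for all $j\ge0$; equivalently, the matrix of convolution with $f$ is TP$_2$.
\item[(F2)] On laws, $\preceq$ is transitive and implies stochastic order. If $f_1\preceq f_1'$ and $f_2\preceq f_2'$, then $f_1f_2\preceq f_1'f_2'$.
\item[(F3)] A banded TP$_2$ matrix preserves $\preceq$, by the Cauchy--Binet formula. It also preserves single crossing, since $h$ is single-crossing exactly when $h=f'-f$ for some non-negative $f\preceq f'$.
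\end{enumerate}

\begin{lemma}\label{lem:barrier}
Let $C$ be a random walk with independent log-concave increments. If $c\le c'$ and $d\le d'$, then $C_K$ given $c\le C\le d$ is stochastically smaller than $C_K$ given $c'\le C\le d'$, provided both events have positive probability.
\end{lemma}

\begin{proof}
We have $\one_{[c_k,d_k]}\preceq\one_{[c_k',d_k']}$. Both conditional laws are built by alternately convolving with an increment law and multiplying by these indicators. Each step preserves $\preceq$, by (F1)--(F3).
\end{proof}

\section{Proof of Proposition~\ref{prop:stage}}\label{s:stage}

We begin with two algebraic lemmas. The first relies on two classical theorems; see Rahman and Schmeisser (2002). Mal\'o's theorem states that if $\sum a_\nu y^\nu$ and $\sum b_\nu y^\nu$ have non-negative coefficients and only real zeros, then $\sum a_\nu b_\nu y^\nu$ has only real zeros or vanishes identically. The Grace--Walsh--Szeg\H{o} theorem states that if $\Theta$ is a symmetric multi-affine polynomial and $\xi_1,\dots,\xi_r$ lie in an open half-plane, then $\Theta(\xi_1,\dots,\xi_r)=\Theta(\xi,\dots,\xi)$ for some $\xi$ in that half-plane.

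\begin{lemma}\label{lem:roots}
For non-negative integers $a,b,l,M$, the polynomial
\[
Q(y)=\sum_{u+v+2h=M}\binom au\binom bv\binom lh y^{u+h}
\]
has only real zeros or vanishes identically.
\end{lemma}

\begin{proof}
Assume $Q\ne0$. If $r:=a+b=0$, then $Q$ is a monomial, so let $r\ge1$. Put $\Theta=\sum_h\binom lh e_{M-2h}$, where $e_j$ is the $j$-th elementary symmetric polynomial in $r$ variables. Write $M=2M'+\epsilon$ with $\epsilon\in\{0,1\}$. Then
\[
\Theta(\xi,\dots,\xi)=\xi^\epsilon\sum_{\nu\ge0}\binom{r}{2\nu+\epsilon}\binom{l}{M'-\nu}\xi^{2\nu}.
\]
The polynomial $E(y)=\sum_\nu\binom r{2\nu+\epsilon}y^\nu$ has only real zeros. Indeed, $2\xi^\epsilon E(\xi^2)=(1+\xi)^r+(-1)^\epsilon(1-\xi)^r$ can vanish only on the imaginary axis. Apply Mal\'o's theorem to $y^lE(y)$ and $y^{M'}(1+y)^l$. It shows that the displayed sum, as a polynomial in $\xi^2$, has only real and hence non-positive zeros. Thus $\Theta(\xi,\dots,\xi)\neq0$ for $\operatorname{Re}\xi>0$.

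By the Grace--Walsh--Szeg\H{o} theorem, $\Theta$ does not vanish when all its arguments have positive real part. Set $a$ of them equal to $\xi$ and $b$ of them equal to $1/\xi$. As $u-v=2(u+h)-M$, the resulting value is $\xi^{-M}Q(\xi^2)$. So $Q$ has no zeros outside $(-\infty,0]$.
\end{proof}

For integers $a,c\ge0$, let $r_{a,c}(y)=\sum_h(a)_h(c)_h\,y^h/h!$ be the rook polynomial of an $a\times c$ board. Inequalities between polynomials are read coefficientwise.

\begin{lemma}\label{lem:rook}
If $a\ge b\ge0$ and $d\ge c\ge0$, then $r_{a,c+1}\,r_{b+1,d}\ge r_{a+1,c}\,r_{b,d+1}$.
\end{lemma}

\begin{proof}
Clearly $r_{a,c}=r_{c,a}$. From the generating function $\sum_{a,c}r_{a,c}u^av^c/(a!\,c!)=e^{u+v+yuv}$ we obtain
\begin{equation}\label{eq:rec}
r_{a,c+1}=r_{a,c}+ay\,r_{a-1,c},\qquad r_{a+1,c}=r_{a,c+1}+(c-a)y\,r_{a,c}.
\end{equation}
We first show, by induction on $a+b+c+d$, that the hypotheses imply
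\begin{equation}\label{eq:aux}
r_{a,c+1}\,r_{b,d}\ge r_{a,c}\,r_{b,d+1}.
\end{equation}
By \eqref{eq:rec}, the difference of the two sides is $y(a\,r_{a-1,c}r_{b,d}-b\,r_{a,c}r_{b-1,d})$. This is non-negative if $b=0$. Otherwise, \eqref{eq:aux} with $(d,b-1,c,a-1)$ in place of $(a,c,b,d)$ gives $r_{a-1,c}r_{b,d}\ge r_{a,c}r_{b-1,d}$. Together with $a\ge b$, this completes the induction.

By the second identity in \eqref{eq:rec}, the difference of the two sides in the lemma is
\[
y\{(d-b)\,r_{a,c+1}r_{b,d}-(c-a)\,r_{a,c}r_{b,d+1}\}.
\]
If $d\ge b$, this is non-negative by \eqref{eq:aux} and $d-b\ge c-a$. If $d<b$, then $c<a$. Replacing $(a,c,b,d)$ by $(d,b,c,a)$ preserves both the hypotheses and the claim, and leads to the previous case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
Drop the index $k$ and let $N$ be the size of each arm. Since the average effect is at most zero, we can pair every helped unit with a different harmed unit. Fix such a pairing. Let $\mathcal E$ record the number of responders in each pair and the treatment of each unpaired harmed unit.

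A pair with two responders has its helped unit treated and its harmed unit in control. For a pair with no responder, the reverse holds. A pair with one responder has both units in the same arm, and this arm is not recorded by $\mathcal E$. Let $i$, $j$ and $l$ be the numbers of pairs of these three kinds, and put $M=N-i-j$.

Given $\mathcal E$, the outcome of every unpaired unit is fixed. Say that $n_+$ of these units respond and $n_-$ do not. Then $m=2i+l+n_+$ and $n_++n_-+2l=2M$. The unpaired harmed units consist of $e_+$ responders, who are controls, and $e_-$ non-responders, who are treated.

Let $u$ and $v$ count the treated unpaired responders and non-responders, and let $h$ count the treated pairs with one responder. Then $D=i+u+h$ and $u+v+2h=M$. The true law $\tilde p$ of $D$ comes from the first of the following weights on $(u,v,h)$, and we define $p'$ by the second:
\begin{equation}\label{eq:weights}
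\binom{n_+-e_+}{u}\binom{n_--e_-}{v-e_-}\binom lh,\qquad\qquad\binom{n_+}{u}\binom{n_-}{v}\binom lh .
\end{equation}
We check the three conditions of Definition~\ref{def:ord}.

\emph{Condition (i).} By Lemma~\ref{lem:roots}, the laws $\tilde p$, $p'$ and $p$ are real-rooted, and hence log-concave. The map $(u,v,h)\mapsto(n_+-u,n_--v,l-h)$ preserves the second weight and sends $D$ to $m-D$. So $p'$ is symmetric about $m/2$. The same holds for $p$, because the arms have equal size.

\emph{Condition (ii).} Let $x$ be in the support of $p$, and put $s=x-i$ and $s'=m-x-i$. On $\{D=x\}$ we have
\[
u=s-h,\qquad v=M-s-h,\qquad n_+-u=s'-(l-h),\qquad n_--v=M-s'-(l-h).
\]
Insert these into the second weight and sum over $h$. Since $1/p(x)\propto x!\,(m-x)!\,(N-x)!\,(N-m+x)!$, we find
\[
\frac{p'(x)}{p(x)}\propto(x)_i(m-x)_i(N-x)_j(N-m+x)_j\cdot[y^l]\,r_{s,M-s}(y)\,r_{s',M-s'}(y).
\]
Here $[y^l]$ extracts a coefficient, and the right-hand side is zero if a falling factorial vanishes.

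Let $x\ge m/2$. We must show that the ratio does not increase from $x$ to $x+1$, and may assume that it is positive at $x+1$. The falling factorials split into positive factors $(x-\nu)(m-x-\nu)$ and $(N-x-\nu)(N-m+x-\nu)$, none of which increases. The coefficient does not increase either, by Lemma~\ref{lem:rook} with $(a,c,b,d)=(s,M-s-1,s'-1,M-s')$.

\emph{Condition (iii).} The ratio of the two weights in \eqref{eq:weights} is proportional to $(n_+-u)_{e_+}(v)_{e_-}$. It suffices to show that, under the second weight, the conditional mean of this quantity given $u+h=s$ is non-increasing in $s$. The conditional laws of $u$ and of $v$ are proportional to
\[
\binom{n_+}{u}\binom{n_-}{M-2s+u}\binom{l}{s-u}\qquad\text{and}\qquad\binom{n_-}{v}\binom{n_+}{v+2s-M}\binom{l}{M-s-v}.
\]
When $s$ increases, the last two factors move to the right in the first expression and to the left in the second. By (F1) and (F2), $u$ increases and $v$ decreases stochastically, as in Efron (1965). For fixed $s$, the variable $v=u+M-2s$ is increasing in $u$. Hence the quantile coupling for $u$ is also the quantile coupling for $v$. Under this coupling, $(n_+-u)_{e_+}(v)_{e_-}$ is non-increasing in $s$.
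\end{proof}

\section{Proof of Proposition~\ref{prop:walk}}\label{s:walk}

Let $C$ be a walk with independent increments $D_1,\dots,D_K$. Write $A_j=\{C_i\ge c_i\text{ for all }i\le j\}$ and $A=A_K$, where $A_0$ is the sure event. As all supports are finite, we may take the $c_j$ to be integers. Throughout, $\phi$ is as in the proposition.

\subsection{Removing the Later Barriers}

\begin{lemma}\label{lem:replace}
Suppose that the increments are log-concave, $\PP(A)>0$ and $\EE\{\phi(C_K)\mid A\}\le\alpha$. Let $\tilde\EE$ denote expectation after the law $p$ of $D_k$ is replaced by a law $\tilde p$. Assume that
\begin{enumerate}
\item[\textup{(R1)}] for no $\lambda\ge1$ does $p-\lambda\tilde p$ have the signs $-,+,-$ at three increasing points;
\item[\textup{(R2)}] $\tilde\EE\{\phi(C_K)\one_{A_{k-1}}\}\le\EE\{\phi(C_K)\one_{A_{k-1}}\}$.
\end{enumerate}
Then $\tilde\EE[\{\phi(C_K)-\alpha\}\one_A]\le0$.
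\end{lemma}

\begin{proof}
\emph{Step 1: backward recursion.} Put $H_K=\phi-\alpha$ and $\psi_K=\phi$, and define
\[
\Gamma_j=\one_{[c_j,\infty)}H_j,\qquad H_{j-1}(x)=\EE\,\Gamma_j(x+D_j),\qquad\psi_{j-1}(x)=\EE\,\psi_j(x+D_j).
\]
The differences of these functions have finite support. Moreover $\nabla\psi_j\ge0$, and $H_j(x)\le0$ for all sufficiently small $x$. We claim that, for $j=K,\dots,k$,
\begin{equation}\label{eq:claim}
\nabla\Gamma_j\le\nabla\psi_j,\qquad\text{and}\qquad\nabla\Gamma_j-\mu\nabla\psi_j\text{ is single-crossing for every }\mu\ge0 .
\end{equation}
Both statements hold for $j=K$ with $H_K$ in place of $\Gamma_K$. Suppose that they hold with $H_j$ in place of $\Gamma_j$.

We first show that $H_j(c_j)\le0$. Otherwise $\nabla H_j$ is positive somewhere on $(-\infty,c_j]$, and so it is non-negative to the right of $c_j$. Then $H_j>0$ on $[c_j,\infty)$, which gives
\[
\EE[\{\phi(C_K)-\alpha\}\one_A]=\EE\{H_j(C_j)\one_{A_j}\}>0,
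\]
a contradiction. It follows that $\nabla\Gamma_j\le0$ on $(-\infty,c_j]$, while $\nabla\Gamma_j=\nabla H_j$ on $(c_j,\infty)$. This proves \eqref{eq:claim} for $\Gamma_j$. By (F1) and (F3), both statements pass on to $H_{j-1}$ and $\psi_{j-1}$, which completes the induction.

\emph{Step 2: summation by parts.} Let $f(x)=\PP(C_{k-1}=x,\,A_{k-1})$, with $C_0=0$. Let $F$ and $\tilde F$ be the upper tail sums of $f*p$ and $f*\tilde p$, and put $\Delta_\lambda=F-\lambda\tilde F$.

For $\lambda\ge1$, the sequence $\kappa=p-\lambda\tilde p$ has sum at most zero. If $\bar\kappa(x)>0>\bar\kappa(y)$ for some $x<y$, then its sums over $(-\infty,x)$, $[x,y)$ and $[y,\infty)$ have the signs $-,+,-$. This contradicts (R1). So $\bar\kappa$ is single-crossing. As $f$ is log-concave, $\Delta_\lambda=f*\bar\kappa$ is single-crossing too.

Put $b=\nabla\Gamma_k$ and $\beta=\nabla\psi_k$. Summation by parts gives
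\begin{align}
\sum_x\Delta_\lambda(x)b(x)&=\EE[\{\phi(C_K)-\alpha\}\one_A]-\lambda\,\tilde\EE[\{\phi(C_K)-\alpha\}\one_A],\label{eq:parts1}\\
\sum_x\Delta_1(x)\beta(x)&=\EE\{\phi(C_K)\one_{A_{k-1}}\}-\tilde\EE\{\phi(C_K)\one_{A_{k-1}}\}\ge0 .\label{eq:parts2}
\end{align}
The lemma follows if \eqref{eq:parts1} is non-negative for some $\lambda\ge1$.

\emph{Step 3: aligning the sign changes.} Suppose first that $\tilde F(x)=0$ at some $x$ with $b(x)<0$. Then $f*\tilde p$ is supported on $(-\infty,x)$. There $b\le0$ and thus $\Gamma_k\le0$, so the conclusion is immediate. Excluding this situation leaves two cases.

In the first case, $b(x)<0<\Delta_1(x)$ for some $x$. Let
\[
\lambda=\max\{F(x)/\tilde F(x):b(x)<0\}>1,
\]
attained at $x_0$. Then $\Delta_\lambda\le0$ wherever $b<0$. If $b(y)>0$, then $y>x_0$. For $1\le\lambda'<\lambda$ we have $\Delta_{\lambda'}(x_0)>0$, and hence $\Delta_{\lambda'}(y)\ge0$. Letting $\lambda'\uparrow\lambda$ shows that $\Delta_\lambda b\ge0$ everywhere.

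In the second case, $b\ge0$ wherever $\Delta_1>0$. Let
\[
\mu=\max\{b(x)/\beta(x):\Delta_1(x)<0<b(x)\},
\]
with $\mu=0$ if the set is empty. The ratios are finite because $b\le\beta$. Then $b-\mu\beta\le0$ wherever $\Delta_1<0$.

Now let $\Delta_1(y)>0$. If $\mu=0$, then $b(y)-\mu\beta(y)\ge0$ by the definition of this case. If $\mu>0$ is attained at $x_0$, then $y>x_0$. For $0\le\mu'<\mu$, the sequence $b-\mu'\beta$ is positive at $x_0$, and so it is non-negative at $y$ by \eqref{eq:claim}. Letting $\mu'\uparrow\mu$ shows that $\Delta_1(b-\mu\beta)\ge0$ everywhere. By \eqref{eq:parts2}, $\sum\Delta_1b\ge\mu\sum\Delta_1\beta\ge0$.
\end{proof}

\subsection{The Effect of the Earlier Barriers}

Call a law $f$ \emph{right-skewed} if, for every integer $s$, the sequence $h_s(x)=f(x)-f(s-x)$ is single-crossing on the integers $x>s/2$.

\begin{lemma}\label{lem:skew}
Point masses are right-skewed. The property is preserved by conditioning on $[c,\infty)$, and by convolution with a symmetric real-rooted law.
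\end{lemma}

\begin{proof}
For a point mass, $h_s$ has at most one non-zero term. Up to normalization, conditioning on $[c,\infty)$ leaves $h_s(x)$ unchanged for $s/2<x\le s-c$, and makes it non-negative for larger $x$. This preserves single crossing.

The non-zero roots of a symmetric real-rooted law equal $-1$ or come in pairs $-\rho,-1/\rho$ with $\rho>0$. Up to a shift, the law is therefore a convolution of fair coins on $\{0,1\}$ and of steps with probabilities $(\theta,1-2\theta,\theta)$ on $\{-1,0,1\}$. Here $\theta=1/(2+\rho+1/\rho)\le1/4$. Shifts clearly preserve right-skewness.

After convolution with a coin, the new $h_{s+1}(x)$ equals $\{h_s(x)+h_s(x-1)\}/2$, where $h_s(s/2)=0$ for even $s$. This map is given by a non-negative bidiagonal matrix, which is TP$_2$.

After convolution with a three-point step, the new $h_s(x)$ equals $\theta h_s(x-1)+(1-2\theta)h_s(x)+\theta h_s(x+1)$. Since $h_s$ is odd about $s/2$, this is a tridiagonal map on $x>s/2$. Its off-diagonal entries are $\theta$. Its diagonal entries are $1-2\theta$, except that the first is $1-3\theta$ for odd $s$. Only the consecutive principal $2\times2$ minors could be negative, and they are at least $(1-3\theta)(1-2\theta)-\theta^2\ge0$. So (F3) applies in both cases.
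\end{proof}

\begin{lemma}\label{lem:free}
Let $f$ be right-skewed, and let $p',p$ satisfy \textup{(i)} and \textup{(ii)} of Definition~\ref{def:ord}. Put $\alpha'=\sum\phi\cdot(f*p)$. If $\gamma=1$ and $\alpha'\le1/2$, or if $\alpha'\le1/4$, then $\sum\phi\cdot(f*p')\le\alpha'$.
\end{lemma}

\begin{proof}
Define
\[
\Psi_t(x)=\bar f(t-x)+\bar f(t-m+x),\qquad\Psi=\gamma\Psi_t+(1-\gamma)\Psi_{t+1}.
\]
These functions are symmetric about $m/2$. We have $\sum p\Psi=2\alpha'$ and must show that $\sum p'\Psi\le2\alpha'$. For $x\ge m/2$,
\[
\Psi_t(x+1)-\Psi_t(x)=-h_{2t-m-1}(t-m+x).
\]
Hence, once $\Psi_t$ has strictly decreased, it never increases again. Its limit at infinity is $1$, so it is at least $1$ from that point onwards. If $\gamma=1$ and $2\alpha'\le1$, it follows that $\Psi-2\alpha'$ is single-crossing on $x\ge m/2$.

For general $\gamma$, suppose that $\Psi$ strictly decreases from $x$ to $x+1$. Then so does $\Psi_{t'}$ for some $t'\in\{t,t+1\}$, and thus $\Psi_{t'}(x)>1$. The first summand of $\Psi_{t'}(x)$ is the larger one, so $\bar f(t-x)\ge\bar f(t'-x)>1/2$. For all $y>x$ we obtain $\Psi(y)\ge\bar f(t+1-y)>1/2$. So $\Psi-2\alpha'$ is again single-crossing when $\alpha'\le1/4$.

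As $\ell$ is symmetric and non-increasing on $x\ge m/2$, there is a constant $\ell_0$ with $(\ell-\ell_0)(\Psi-2\alpha')\le0$ everywhere. Therefore $\sum p'(\Psi-2\alpha')\le\ell_0\sum p(\Psi-2\alpha')=0$.
\end{proof}

\subsection{Completion of the Proof}

The largest support points of $\tilde p_k$, $p_k'$ and $p_k$ are in non-decreasing order, and $A$ is an increasing event. Hence $A$ has positive probability for every walk whose $k$-th increment has one of these three laws. We start from the laws $p_k$ and make $2K$ replacements. Each of them preserves the bound $\EE\{\phi(C_K)\mid A\}\le\alpha$.

First replace $p_k$ by $p_k'$, one $k$ at a time. Condition (R1) holds because $\ell$ is unimodal. All increments are symmetric and real-rooted, so Lemma~\ref{lem:skew} shows that the law of $C_K-D_k$ given $A_{k-1}$ is right-skewed. By Lemma~\ref{lem:barrier},
\[
\EE\{\phi(C_K)\mid A_{k-1}\}\le\EE\{\phi(C_K)\mid A\}\le\alpha .
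\]
Lemma~\ref{lem:free} now gives (R2), and Lemma~\ref{lem:replace} applies.

Next replace $p_k'$ by $\tilde p_k$, one $k$ at a time. Since $\tilde p_k\preceq p_k'$, the sequence $p_k'-\lambda\tilde p_k$ is single-crossing, which gives (R1). Condition (R2) follows from stochastic order. So Lemma~\ref{lem:replace} applies again.

We conclude that $\EE\{\phi(\tilde C_K)\mid\tilde C\ge c\}\le\alpha$. By Lemma~\ref{lem:barrier}, imposing $\tilde C\le d$ cannot increase the left-hand side. \qed

\section{Proof of Theorem~\ref{thm:asy}}\label{s:asy}

\begin{lemma}\label{lem:gauss}
Let $\xi$ and $\xi^*$ be walks with independent increments $N(\mu_k,\sigma_k^2)$ and $N(0,\bar\sigma_k^2)$. Suppose that, for all $k$, we have $0<\sigma_k\le\bar\sigma_k$, $\sum_{j\ge k}\mu_j\le0$ and $-\infty\le c_k<d_k\le\infty$. If $\PP(\xi_K^*\ge t\mid\xi^*\ge c)\le\alpha<1/2$, then $\PP(\xi_K\ge t\mid c\le\xi\le d)\le\alpha$.
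\end{lemma}

\begin{proof}
For large $\nu$, put $r_k=\lceil2\nu\bar\sigma_k^2\rceil$ and $r_k'=\lceil2\nu\sigma_k^2\rceil$. Let $p_k$ and $p_k'$ be the centred $\mathrm{Bin}(2r_k,1/2)$ and $\mathrm{Bin}(2r_k',1/2)$ laws. They satisfy (i) and (ii) of Definition~\ref{def:ord}, since $p_k(x+1)/p_k(x)=(r_k-x)/(r_k+x+1)$ increases with $r_k$ for $x\ge0$.

Let $\zeta$ be the walk with increment laws $p_k'$, and put $M_k=\lfloor\sqrt\nu(\mu_1+\dots+\mu_k)\rfloor$. Then $M_K\le0$ and $M_K\le M_k$ for all $k$. By Lemma~\ref{lem:barrier},
\begin{multline*}
\PP(\zeta_K+M_K\ge\sqrt\nu\,t\mid\sqrt\nu\,c_k\le\zeta_k+M_k\le\sqrt\nu\,d_k\text{ for all }k)\\
\le\PP(\zeta_K+M_K\ge\sqrt\nu\,t\mid\zeta_k+M_K\ge\sqrt\nu\,c_k\text{ for all }k).
\end{multline*}
The walk $(\zeta_k+M_K)_k$ is obtained by shifting $p_1'$ to the left. By (F1), its increment laws form ordered triples with $p_k'$ and $p_k$.

Fix $\alpha'\in(\alpha,1/2)$. By the central limit theorem, the hypothesis of Proposition~\ref{prop:walk} holds at level $\alpha'$ for large $\nu$. So the right-hand side above is at most $\alpha'$. The left-hand side converges to $\PP(\xi_K\ge t\mid c\le\xi\le d)$. Let $\alpha'\downarrow\alpha$.
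\end{proof}

We also use the finite population central limit theorem (H\'ajek 1960). In the form needed here, it states that the standardized sum of a simple random sample is asymptotically standard normal if the sampling fraction stays away from $0$ and $1$ and the largest centred population value, in absolute terms, is negligible compared with the standard deviation of the sum.

\begin{proof}[Proof of Theorem~\ref{thm:asy}]
We work under $\UU$. By (C2), convergence in probability is retained after conditioning on the selection. It suffices to consider subsequences along which all deterministic quantities below converge in the extended reals. Let $V_{kl}$ be the variance of the values $Y_i(l)$, $i\in I_k$, with divisor $n_k-1$.

\emph{Case (a).} Subtracting $\tau$ from all $Y_i(1)$ shifts $C_k$ and $C_k^*$ by the same constant and leaves the standard errors unchanged. We absorb these constants into the boundaries and assume $\tau=0$. Let $\mu_k=\lim n_k\tau_k/\sqrt n\in[-\infty,\infty)$.

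Up to a constant, $\hat\tau_k$ is the sum of $Y_i(1)/n_{k1}+Y_i(0)/n_{k0}$ over the treated units. By (C1), these terms are $O(n^{-3/4})$, while the standard deviation has order $n^{-1/2}$. So the variables $(D_k-n_k\tau_k)/\sqrt n$ converge to independent $N(0,\sigma_k^2)$ variables with $\sigma_k>0$.

By Chebyshev's inequality, the first two sample moments in each arm are consistent. Neyman's bound $\operatorname{Var}_\UU(\hat\tau_k)\le V_{k1}/n_{k1}+V_{k0}/n_{k0}$ then gives $n_k^2\hat s_k^2/n\to v_k^2\ge\sigma_k^2$ in probability. Hence $c/\sqrt n$ and $d/\sqrt n$ have constant limits $c^\infty$ and $d^\infty$. Since no $\mu_k$ equals $+\infty$, condition (C2) forces $c_k^\infty<\infty$.

The observed outcomes in $I_k$ have bounded fourth moments. Because $n_{k1}/n_k\to1/2$, their variance is
\[
(V_{k1}+V_{k0})/2+\tau_k^2/4+o_P(1).
\]
The preceding arguments therefore apply to the redrawn experiment, conditionally on the data and in probability. They show that the $D_k^*/\sqrt n$ converge to independent $N(0,\bar\sigma_k^2)$ variables, and that $n_k^2\hat s_k^{*2}/n\to\bar\sigma_k^2$. Here $v_k\le\bar\sigma_k<\infty$, with $\bar\sigma_k=v_k$ if $\tau_k\to0$. Thus $c^*/\sqrt n$ has a limit $c^{*\infty}$ with no coordinate equal to $+\infty$. If all $\mu_k$ are finite, then $c^{*\infty}=c^\infty$.

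Let $\xi$ and $\xi^*$ be as in Lemma~\ref{lem:gauss}. The function $L(t)=\PP(\xi_K^*\ge t\mid\xi^*\ge c^{*\infty})$ is continuous. So the conditional tail function of $C_K^*/\sqrt n$ converges to it uniformly in probability, and
\[
\Plow(0)=L(C_K/\sqrt n)+o_P(1).
\]
If some $\mu_k=-\infty$, then $C_K/\sqrt n\to-\infty$ and $\Plow(0)\to1$ in probability, which proves the claim.

Otherwise, (C2) implies $c_k^\infty<d_k^\infty$ for all $k$, and the assumption on $\bar\tau_k$ gives $\sum_{j\ge k}\mu_j\le0$. Fix $\alpha'\in(\alpha,1/2)$ and choose $t$ with $L(t)=\alpha'$. The probability of rejecting while $C_K/\sqrt n<t$ tends to zero. By Lemma~\ref{lem:gauss}, the limiting selective error is at most
\[
\PP(\xi_K\ge t\mid c^\infty\le\xi\le d^\infty)\le\alpha'.
\]
Let $\alpha'\downarrow\alpha$.

\emph{Case (b).} The same central limit theorem and variance bound show that $D_k-w_k\tau_k/\hat s_k$ converges to $N(0,\sigma_k^2)$ with $0<\sigma_k\le w_k$. Moreover, $w_k\tau_k/\hat s_k\to\mu_k\in[-\infty,0]$ in probability. In the redrawn experiment, both arms are samples from the same observed outcomes, whose variance has a positive limit. Hence $\hat s_k^{*2}$ is ratio-consistent for the variance of $\hat\tau_k^*$, and $D_k^*$ converges to $N(0,w_k^2)$. The argument of case (a) now applies without rescaling, with $\bar\sigma_k=w_k$ and $c^*=c$.
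\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bauer, P. and K\"ohne, K. (1994). Evaluation of experiments with adaptive interim analyses. \emph{Biometrics} 50, 1029--1041.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. \emph{Annals of Mathematical Statistics} 19, 76--81.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B} 85, 1471--1491.

Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.

Ding, P. (2017). A paradox from randomization-based causal inference. \emph{Statistical Science} 32, 331--345.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics} 36, 272--279.

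Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Freidling, T., Zhao, Q. and Gao, Z. (2024). Selective randomization inference for adaptive experiments. arXiv:2405.07026.

Gao, Z. (2025). Selective randomization inference for subgroup effects with continuous biomarkers. arXiv:2504.19380.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 361--374.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.

Li, E., Stallard, N., Glimm, E., Magirr, D. and Kimani, P. K. (2026). Confidence intervals for two-stage adaptive designs with subpopulation selection. arXiv:2603.13583.

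Li, X. and Zhao, A. (2026). Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Neyman, J. (1935). Statistical problems in agricultural experimentation (with discussion). \emph{Supplement to the Journal of the Royal Statistical Society} 2, 107--180.

Rahman, Q. I. and Schmeisser, G. (2002). \emph{Analytic Theory of Polynomials}. Oxford University Press.

Sill, M. W. and Sampson, A. R. (2009). Drop-the-losers design: binomial case. \emph{Computational Statistics \& Data Analysis} 53, 586--595.

Sood, A. (2024). Selective inference is easier with p-values. arXiv:2411.13764.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{Journal of the American Statistical Association} 116, 1898--1913.

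Yanagi, T. (2026). Selective randomization inference for interference. arXiv:2611.02443.

\endgroup
\end{document}
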